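# A Short Proof of the Fairness Guarantee for Re-Optimization in a Volatile Marketplace

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform divides a stream of perishable goods among budgeted customers with linear utilities by continuously re-solving an Eisenberg-Gale program. Each arrival rate is the absolute value of a Gaussian process with constant positive mean and non-decreasing variance. Bateni, Chen, Ciocan and Mirrokni showed that this policy attains 0.64 of the optimal expected proportional fairness when the variances are concave in time. They also gave a bound for variances of polynomial growth, and showed that the policy is optimal when the variances vanish. We give a short, self-contained proof of all three statements. It consists of one comparison with a fixed allocation and two one-variable inequalities, each proved by differentiating once or twice. The constants improve slightly, with 0.65 in place of 0.64.

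## 1 Introduction

An advertising platform must assign each impression as soon as it arrives, without knowing how many impressions of each type will follow. Its customers have budgets, and they return only if they are treated fairly. Bateni et al. [2018, 2022] proposed a policy for this setting that needs no forecast: at each instant, treat the current arrival rates as permanent and implement the resulting market equilibrium. This paper is about the proof of their performance guarantee.

**Fairness and market equilibrium.** Fairness is measured by the budget-weighted geometric mean of the customers' utilities, a criterion going back to Nash [1950]. When supply is known, the convex program of Eisenberg and Gale [1959] maximizes this criterion, and its multipliers are prices at which every budget is spent.

**Volatile supply.** The main theorem of Bateni et al. [2018, Theorem 5] concerns reflected Gaussian arrival rates. It gives a competitive ratio of $0.64$ for concave variances, $\frac{1.3}{k}\ln(\frac k2+1)$ for variances with growth of order at most $k$, and $1$ for zero variances. The workshop paper states the theorem without proof, and the full treatment is the journal article [Bateni et al., 2022]. We know of no other proof. We have not been able to examine the one in the journal article, so we cannot compare the two line by line or rule out common steps. We use none of its results.

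**Related techniques.** Comparing a re-solving policy with a fixed solution, and then estimating a scalar Gaussian process, is in the spirit of Ciocan and Farias [2012] and Chen and Farias [2013]. Lemma 6 uses classical Gaussian integration by parts. Lemma 7 is a relative of the reverse inequalities for functions comparable to their running averages [Muckenhoupt, 1972, Mond et al., 2006]. Its chord estimate is the one behind the reverse arithmetic-geometric mean inequality of Specht [1960]. We claim no priority for these devices.

### 1.1 Main Contributions

We prove the whole theorem, under its original assumptions, from three observations.

1. **A fixed allocation suffices as a competitor.** Any allocation, even a clairvoyant one, has the same expected utilities as some constant allocation. Re-optimization is at least as fair as that constant allocation at almost every instant.

2. **Randomness costs a factor of at most $1/0.664$.** The geometric mean of a reflected Gaussian variable is at least $0.664$ times its expectation. A differential identity shows that the centered case is the worst.

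3. **One weighting of time handles every variance profile of order $k$.** For a suitable power density, the weighted geometric mean of each customer's expected utility rate dominates its ordinary time average. The only cost is the entropy of that density.

Logarithms separate the customers from one another, so correlations never enter. The proof needs no sensitivity analysis of the equilibrium and no search for a worst-case market or variance profile. The concave case is simply the case $k=1$.

## 2 Model

We use the model of Bateni et al. [2018]. There are $I$ types of goods and $J$ customers. Customer $j$ has budget $B_{j,0}>0$ and utility $u_{ij}\ge0$ per unit of good $i$, with $u_{ij}>0$ for some $i$. Good $i$ arrives at rate $\Lambda_{i,t}$ during $[0,T]$. Replacing $\mathbf\Lambda_t$ by $T\mathbf\Lambda_{Tt}$ preserves the utilities, process classes and policy defined below, so we take $T=1$.

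**Resource dynamics.** Nothing is assumed about the dependence between different goods.

**Definition 1** *The process $\{\mathbf\Lambda_t\}$ is in $\mathrm{GP}$ if, for each $i$, $\Lambda_{i,t}=|\bar\Lambda_{i,t}|$, where $\bar\Lambda_{i,t}$ is a Gaussian process with continuous paths, constant mean $\lambda_i>0$ and non-decreasing variance $\sigma_{i,t}^2$.*

**Definition 2** *A process in $\mathrm{GP}$ is in $\mathrm{rGP}$ if every $\sigma_{i,t}^2$ is concave in $t$. For $k>0$, it is in $\mathrm{GP}(k)$ if*

$$\sigma_{i,s}^2\ \ge\ (s/t)^k\,\sigma_{i,t}^2\qquad\text{for all } i \text{ and } 0\le s<t\le1. \tag{1}$$

Condition (1) is the original definition of $\mathrm{GP}(k)$ with denominators cleared. Concavity and $\sigma_{i,0}^2\ge0$ give (1) with $k=1$, so $\mathrm{rGP}\subseteq\mathrm{GP}(1)$.

**Allocation and pricing policies.** Let $\mathcal X=\{\boldsymbol x\ge0:\sum_j x_{ij}\le1\text{ for all } i\}$. An *allocation* is a jointly measurable process $\boldsymbol x_t\in\mathcal X$, where $x_{ij,t}$ is customer $j$'s share of good $i$ at time $t$. It yields utilities

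$$U_j^{x}=\int_0^1\sum_i u_{ij}\Lambda_{i,t}\,x_{ij,t}\,dt .$$

A *policy* is an adapted allocation together with adapted prices $p_{i,t}\ge0$. Customer $j$'s remaining budget $B_{j,t}$ falls at rate $\sum_i p_{i,t}\Lambda_{i,t}x_{ij,t}$, and a customer with no budget left receives nothing.

### 2.1 Fair Allocations

Put $w_j=B_{j,0}/\|\boldsymbol B_0\|_1$ and

$$F(\boldsymbol U)=\prod_j U_j^{w_j}.$$

The function $F$ is concave, non-decreasing and homogeneous of degree one on $\mathbb R_+^J$. The fairness of a policy $\pi$ is $\mathrm{FAIR}^\pi=\mathsf E\,F(\boldsymbol U^\pi)$, and $\mathrm{FAIR}^*$ is its supremum over all policies.

## 3 Benchmark: The Offline Problem

**Known supply.** For positive budgets $\boldsymbol B$ and positive supplies $\boldsymbol S$, the Eisenberg-Gale program is

$$\max_{\boldsymbol x\in\mathcal X}\ \sum_j\frac{B_j}{\|\boldsymbol B\|_1}\ln U_j,\qquad U_j=\sum_i u_{ij}S_ix_{ij}. \tag{2}$$

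Let $\tilde p_i$ be the multiplier of the constraint $\sum_jx_{ij}\le1$. The unit price of good $i$ is $p_i=\|\boldsymbol B\|_1\tilde p_i/S_i$. At an optimum every $U_j$ is positive, and the first-order conditions give $p_i=B_ju_{ij}/U_j$ whenever $x_{ij}>0$. Hence

$$\sum_i p_iS_ix_{ij}=B_j\qquad\text{for all } j. \tag{3}$$

An optimum hands out all of any good that some customer values. We adopt the convention that any other good is also handed out in full, at price zero. Other ties may be broken by any measurable rule.

**Clairvoyant allocations.** Let $\mathrm{FAIR}^{\mathrm{off}}$ be the supremum of $\mathsf E\,F(\boldsymbol U^x)$ over all allocations, adapted or not. Then $\mathrm{FAIR}^*\le\mathrm{FAIR}^{\mathrm{off}}$, and the latter is positive and finite.

Given an allocation $x$, define its average $\boldsymbol y\in\mathcal X$, and the utility rates that $\boldsymbol y$ would deliver, by

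$$y_{ij}=\frac{\mathsf E\int_0^1\Lambda_{i,t}\,x_{ij,t}\,dt}{\mathsf E\int_0^1\Lambda_{i,t}\,dt},\qquad a_{j,t}=\sum_i u_{ij}\,y_{ij}\,\Lambda_{i,t}. \tag{4}$$

By construction and by Jensen's inequality,

$$\int_0^1\mathsf E\,a_{j,t}\,dt=\mathsf E\,U_j^x,\qquad F(\mathsf E\,\boldsymbol U^x)\ \ge\ \mathsf E\,F(\boldsymbol U^x). \tag{5}$$

## 4 The Re-Optimization Policy

At time $t<1$, the policy $\pi^{re}$ uses the allocation and prices of (2) with $\boldsymbol B=\boldsymbol B_t$ and $\boldsymbol S=(1-t)\mathbf\Lambda_t$. Each $\Lambda_{i,t}$ is positive almost surely. By Fubini's theorem, the times at which some rate vanishes almost surely form a null set, which we ignore.

### 4.1 Performance Analysis

**Market clearance.** We first reprove Theorem 4 of Bateni et al. [2018], since we need to know how the budgets evolve.

**Theorem 3** *Let $\{\mathbf\Lambda_t\}\in\mathrm{GP}$. Under $\pi^{re}$, almost surely, $\boldsymbol B_t=(1-t)\boldsymbol B_0$ for all $t$, and the entire supply is allocated.*

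*Proof.* While all budgets are positive, (3) shows that customer $j$ spends at rate $B_{j,t}/(1-t)$. Thus $B_{j,t}/(1-t)$ is constant, and no budget runs out before time $1$. The supply is allocated in full by the discussion following (3). ∎

**Fairness.** With $\gamma$ denoting Euler's constant, set

$$\kappa=\frac{\sqrt\pi}{2}\,e^{-\gamma/2}=0.6640\ldots,\qquad \beta=\frac{k/2}{\ln(1+k/2)},\qquad c(k)=\kappa\,\frac{e^{1-1/\beta}}{\beta}.$$

**Theorem 4** *The ratio $R=\mathrm{FAIR}^{\pi^{re}}/\mathrm{FAIR}^{\mathrm{off}}$ satisfies the following.*

1. *If $\{\mathbf\Lambda_t\}\in\mathrm{rGP}$, then $R\ge c(1)>0.65$.*
2. *If $\{\mathbf\Lambda_t\}\in\mathrm{GP}(k)$, then $R\ge c(k)>\frac{1.3}{k}\ln\left(\frac k2+1\right)$.*
3. *If $\{\mathbf\Lambda_t\}\in\mathrm{GP}$ and $\sigma_{i,t}=0$ for all $i,t$, then $R=1$.*

*The same statements hold with $\mathrm{FAIR}^*$ in place of $\mathrm{FAIR}^{\mathrm{off}}$.*

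The last sentence follows from the others, because $\mathrm{FAIR}^{\pi^{re}}\le\mathrm{FAIR}^*\le\mathrm{FAIR}^{\mathrm{off}}$. It contains Theorem 5 of Bateni et al. [2018].

### 4.2 Three Lemmas

The first lemma is all that we need from the market.

**Lemma 5** *Let $\{\mathbf\Lambda_t\}\in\mathrm{GP}$. For any allocation $x$, the rates in (4) satisfy*

$$\mathrm{FAIR}^{\pi^{re}}\ \ge\ \mathsf E\int_0^1F(\boldsymbol a_t)\,dt .$$

*Proof.* Let $\boldsymbol v_t$ be the vector of utility rates under $\pi^{re}$. By Theorem 3, the program solved at time $t$ has weights $\boldsymbol w$. Since $\boldsymbol y$ is feasible for it and $F$ is homogeneous, $F(\boldsymbol v_t)\ge F(\boldsymbol a_t)$. Concavity then gives $F(\int_0^1\boldsymbol v_t\,dt)\ge\int_0^1F(\boldsymbol a_t)\,dt$. Take expectations. ∎

The second lemma deals with randomness at a fixed time.

**Lemma 6** *Let $Y=\sum_i|X_i|$ be a finite sum in which each $X_i$ is Gaussian or constant, with arbitrary dependence. If $\mathsf EY>0$, then $\mathsf E\ln Y\ge\ln(\kappa\,\mathsf EY)$.*

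*Proof.* Discard the terms that are identically zero, and put $\theta_i=\mathsf E|X_i|/\mathsf EY$. Concavity of the logarithm gives

$$\ln\frac{Y}{\mathsf EY}\ \ge\ \sum_i\theta_i\ln\frac{|X_i|}{\mathsf E|X_i|},$$

so it suffices to treat a single term. A constant term satisfies the claim because $\kappa<1$. Otherwise, by scaling, the term is $|z+Z|$ with $Z$ standard normal. Put

$$A(z)=\mathsf E|z+Z|,\qquad L(z)=\mathsf E\ln|z+Z|,\qquad D=L-\ln A .$$

We must show that $D\ge\ln\kappa$.

The functions $A$ and $L$ are the integrals of $g(\xi)=|\xi|$ and $g(\xi)=\ln|\xi|$ against the kernel $K=(2\pi)^{-1/2}e^{-(\xi-z)^2/2}$. They are therefore smooth and even. The kernel satisfies $K_{zz}+zK_z=-(\xi K)_\xi$. Integrate by parts on each half-line, noting that $\xi g(\xi)K$ vanishes at $0$ and at $\pm\infty$. Since $\xi g'(\xi)$ equals $|\xi|$ and $1$ respectively, we get

$$A''+zA'=A,\qquad L''+zL'=1 .$$

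Consequently

$$D''+zD'=(A'/A)^2\ \ge\ 0 .$$

So $e^{z^2/2}D'(z)$ is non-decreasing, and it vanishes at $0$ because $D$ is even. Hence $D$ is smallest at $0$. The standard values $\mathsf E\ln|Z|=-(\gamma+\ln2)/2$ and $\mathsf E|Z|=\sqrt{2/\pi}$ give $D(0)=\ln\kappa$. ∎

The third lemma deals with time. Let $\rho(t)=\beta t^{\beta-1}$, a probability density on $(0,1]$.

**Lemma 7** *Suppose that $b:[0,1]\to(0,\infty)$ satisfies*

$$(s/t)^{k/2}\,b(t)\ \le\ b(s)\ \le\ b(t)\qquad\text{for } 0\le s<t\le1. \tag{6}$$

*Then $\int_0^1\rho\ln b\,dt\ \ge\ \ln\int_0^1b\,dt$.*

*Proof.* By (6), $b$ is continuous on $(0,1]$. Let $m(t)=\frac1t\int_0^tb(s)\,ds$ and $r=b/m$, so that $t(\ln m)'=r-1$. Averaging (6) over $s$ shows that $1\le r\le1+k/2$.

On this interval $\beta\ln r\ge r-1$, because the left side is concave and the two sides agree at both endpoints. Therefore

$$\rho\ln b=\beta t^{\beta-1}\ln m+t^{\beta-1}\beta\ln r\ \ge\ \beta t^{\beta-1}\ln m+t^{\beta}(\ln m)'=\big(t^\beta\ln m\big)' .$$

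Integrate over $(0,1]$. The boundary term at $0$ vanishes because $0<b(0)\le m\le b(1)$. ∎

### 4.3 Proof of Theorem 4

Fix an allocation $x$ with $\mathsf E\,F(\boldsymbol U^x)>0$, since the others do not affect $\mathrm{FAIR}^{\mathrm{off}}$. Define $\boldsymbol y$ and $\boldsymbol a_t$ by (4), and put $b_j(t)=\mathsf E\,a_{j,t}$.

**Part 2.** The identity $\frac12(|\lambda+\xi|+|\lambda-\xi|)=\max\{\lambda,|\xi|\}$ for $\lambda\ge0$, and the symmetry of $Z$, give

$$b_j(t)=\sum_i u_{ij}y_{ij}\,\mathsf E\max\{\lambda_i,\ \sigma_{i,t}|Z|\}.$$

Some coefficient $u_{ij}y_{ij}$ is positive because $\mathsf E\,U_j^x>0$, so $b_j>0$. Each $\sigma_{i,t}$ satisfies the inequalities (6), by (1) and monotonicity, and so does each constant $\lambda_i$. These inequalities are preserved by maxima, expectations and non-negative combinations. Thus Lemma 7 applies to $b_j$.

Lemma 6 applies to $a_{j,t}$. Together with $\ln a_{j,t}\le a_{j,t}$, it also shows that $\mathsf E|\ln a_{j,t}|$ is bounded in $t$, which justifies Fubini's theorem below. Finally, direct integration gives $\int_0^1\rho\ln\rho\,dt=\ln\beta-1+1/\beta=\ln(\kappa/c(k))$. Hence

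$$
\begin{aligned}
\ln\mathrm{FAIR}^{\pi^{re}}
&\ \ge\ \ln\mathsf E\int_0^1\rho(t)\,\frac{F(\boldsymbol a_t)}{\rho(t)}\,dt &&\text{(Lemma 5)}\\
&\ \ge\ \ln\frac{c(k)}{\kappa}+\sum_jw_j\int_0^1\rho(t)\,\mathsf E\ln a_{j,t}\,dt &&\text{(Jensen)}\\
&\ \ge\ \ln c(k)+\sum_jw_j\int_0^1\rho(t)\ln b_j(t)\,dt &&\text{(Lemma 6)}\\
&\ \ge\ \ln c(k)+\sum_jw_j\ln\int_0^1b_j(t)\,dt &&\text{(Lemma 7)}\\
&\ \ge\ \ln c(k)+\ln\mathsf E\,F(\boldsymbol U^x) &&\text{(by (5))}.
\end{aligned}
$$

Taking the supremum over $x$ gives $R\ge c(k)$. Since $\beta>1$ and $2\kappa>1.3$,

$$c(k)>\frac\kappa\beta=\frac{2\kappa}{k}\ln\Big(\frac k2+1\Big)>\frac{1.3}{k}\ln\Big(\frac k2+1\Big).$$

**Part 1.** Since $\mathrm{rGP}\subseteq\mathrm{GP}(1)$, Part 2 gives

$$R\ \ge\ c(1)=\kappa\cdot\frac{8e}{9}\ln\frac32>0.664\times0.979>0.65 .$$

**Part 3.** Here $\boldsymbol a_t$ is deterministic and constant, so it equals $\mathsf E\,\boldsymbol U^x$ by (5). Lemma 5 and (5) give $\mathrm{FAIR}^{\pi^{re}}\ge\mathsf E\,F(\boldsymbol U^x)$. Hence $R\ge1$, and $R\le1$ always holds. ∎

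We close with two comments.

1. *Origin of the constants.* Lemma 6 is an equality for a single centered Gaussian. The value of $\beta$ makes the conclusion of Lemma 7 an equality for both extreme profiles, $1$ and $t^{k/2}$. The resulting factor $e^{1-1/\beta}/\beta$ is the reciprocal of Specht's ratio at $1+k/2$. We do not claim that $c(k)$ is the exact worst-case ratio of the policy.

2. *Small volatility.* Suppose that $\{\mathbf\Lambda_t\}\in\mathrm{GP}$ and $\sigma_{i,t}\le\varepsilon\lambda_i$ for all $i,t$. Then $\mathsf E\Lambda_{i,t}\le(1+\varepsilon)\lambda_i$, so (4) and (5) give
$$\boldsymbol a_t\ \ge\ \frac{\min_i(\Lambda_{i,t}/\lambda_i)}{1+\varepsilon}\;\mathsf E\,\boldsymbol U^x .$$
The minimum is at least $1-\sum_i|\bar\Lambda_{i,t}-\lambda_i|/\lambda_i$, so its expectation is at least $1-I\varepsilon$. Lemma 5 and (5) yield $R\ge(1-I\varepsilon)/(1+\varepsilon)$. For a fixed number of goods, this recovers the asymptotic optimality of the policy as volatility vanishes.
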